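# The exact communication–efficiency curve for one-round estimation of a spiked eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines holds $n$ Gaussian observations in dimension $p$, with $p/n\to y\in(0,1)$. The covariance matrix is the identity except for one eigenvalue $\alpha$, which lies beyond the local phase transition: $\kappa=y/(\alpha-1)^2<1$. Each machine sends one message of $B$ bits, where $\log p\ll B\ll p^2$, and public randomness is allowed. We find the exact local asymptotic minimax variance for estimating $\alpha$ over all such protocols, when $m\to\infty$ at any speed. The optimal efficiency is an explicit function of $B/p$. It rises from $1-\kappa$, the efficiency of averaging local eigenvalue estimates, to $1-\kappa^2$, and it stays there for every subquadratic budget. For fixed $m$ we determine the two extreme values, and a simple estimator based on inner products of local eigenvectors attains the upper one. For every $m\ge2$, matching the full-sample variance in one round requires $\Omega(p^2)$ bits per machine.

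## 1. Introduction

When dimension and sample size are comparable, the spectrum of a sample covariance matrix is a distorted image of the population spectrum. With identity covariance it follows the Marčenko–Pastur law [15]. In the spiked model of Johnstone [11], a population eigenvalue $\alpha$ produces an outlier when $|\alpha-1|>\sqrt y$, where $y$ is the ratio of dimension to sample size [2, 3]. The outlier is asymptotically normal [1, 17], and inverting its limit gives an estimator of $\alpha$.

Splitting the sample among machines increases this ratio, and with it the variance. Dobriban and Sheng [7] computed the resulting loss for one-shot averaging in linear regression. Fan et al. [8] studied averaging of principal eigenspaces. Li, Zhang and Zhou [14] showed that the latter estimator is inefficient in the proportional regime and repaired it with further rounds. For spiked eigenvalues, Yan and Hu [19] proposed a weighted average of local estimates, and an online counterpart appears in [20]. These results concern particular procedures. Lower bounds that cover all procedures, under bit constraints [4, 23] or privacy constraints [13], typically determine risks only up to constant factors. They therefore cannot decide whether a constant-factor loss is necessary.

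Yan and Hu ask whether a distributed estimator can match the full sample with little or no loss. With Gaussian data and equal sample sizes, their estimator has efficiency $1-\kappa$, where $\kappa=y/(\alpha-1)^2$. The full sample has efficiency $1-\kappa/m$. The loss is substantial near the phase transition, and also for very small spikes, where $\kappa\approx y$.

This paper determines how much of the loss can be recovered in one round. We treat Gaussian data with one spike, unit noise variance, $y<1$ and $\kappa<1$. The optimal efficiencies, in the local minimax sense, are as follows.

| Bits per machine | $m\to\infty$ | $m$ fixed |
|---|---|---|
| $\log p\ll B\ll p$ | $1-\kappa$ | $1-\kappa$ |
| $B\log2\sim bp$ | $\mathcal E(b)$, given by (4) | at most $\mathcal E(b)$ |
| $p\ll B\ll p^2$ | $1-\kappa^2$ | $(1-\kappa)\big(1+\kappa\frac{m-1}{m-\kappa}\big)$ |
| full-sample estimator | $1$ | $1-\kappa/m$ |

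Thus local eigenvectors carry information about the eigenvalue that the local spectra do not. Once they have been sent, no further $o(p^2)$ bits help.

The middle row is a multiterminal estimation problem at positive rate, in the sense of Zhang and Berger [22] and Han and Amari [10]. In that theory the converse is the main difficulty. For example, the local bounds of Hadar et al. [9] for a Gaussian correlation agree only at zero correlation.

Our code uses the binning of Wyner and Ziv [18], as does [9], with the quantization error shaped by the local bulk spectrum. The converse rests on a martingale that interpolates between the sample eigenvector and the population eigenvector. Its growth controls both the variance of a statistic and the number of bits needed to describe it. Martingale monotonicity is used in a similar spirit in Lehec's proofs of entropy inequalities [12]. We also use a Brascamp–Lieb inequality on the rotation group [5], and the spherical-integral form of the likelihood familiar from [16].

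Section 2 sets up the problem. Section 3 introduces the new estimator. Section 4 states the optimality theorems, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Problem setup

Machine $\ell\in\{1,\dots,m\}$ observes $n$ independent vectors with law
$$\mathcal N\big(0,\ I_p+(\alpha-1)vv^\top\big),\qquad |v|=1,$$
independently of the other machines. Both $\alpha$ and $v$ are unknown. Let $S_\ell$ be the local sample covariance matrix, and put $N=mn$ and $\beta=1-1/\alpha$. Limits are taken as $p\to\infty$. The number $m$ is fixed or tends to infinity.

In a *$B$-bit protocol*, each machine sends a message $M_\ell$ with at most $2^B$ possible values. The message depends on the local data and on a public random seed. The server computes $\hat\alpha$ from the messages and the seed.

**Assumption 1.** $p/n\to y\in(0,1)$.

**Assumption 2.** The value $\alpha_0>0$ is fixed, and $\theta=\alpha_0-1$ satisfies $\kappa:=y/\theta^2<1$.

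**Assumption 3.** $B/\log p\to\infty$, $B/p^2\to0$, and $(B\log2)/p\to b\in[0,\infty]$.

The local minimax risk is
$$R_p(H)=\inf_{B\text{-bit protocols}}\ \sup_{|\alpha-\alpha_0|\le H/\sqrt N,\ |v|=1}N\,\mathbb E(\hat\alpha-\alpha)^2 .$$

**Definition 1.** The *optimal efficiency* is $e$ if
$$\lim_{H\to\infty}\liminf_pR_p(H)=\lim_{H\to\infty}\limsup_pR_p(H)=2\alpha_0^2/e .$$

The benchmark $2\alpha_0^2$ is the variance attainable when $v$ and all the data are known.

For one machine, let $\lambda_1$ be the largest sample eigenvalue if $\theta>0$ and the smallest if $\theta<0$. Let $\hat v$ be its unit eigenvector, and let $\lambda_2,\dots,\lambda_p$ be the other eigenvalues. Write $F_y$ for the Marčenko–Pastur law.

**Lemma 1** ([3, 15]). *Under Assumptions 1 and 2, let $\alpha\to\alpha_0$. Almost surely, $\lambda_1\to\phi:=\alpha_0+y\alpha_0/\theta$, which lies outside the support of $F_y$. The empirical law of $\lambda_2,\dots,\lambda_p$ tends to $F_y$, and their largest distance from its support tends to zero.*

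The cited results treat fixed $\alpha$. If all samples are built from one Gaussian array, changing $\alpha$ by $o(1)$ changes the sample covariance matrix by $o(1)$ in norm, so the lemma follows.

## 3. A weighted estimator with eigenvector overlaps

Let $\varphi(a)=a+(p/n)a/(a-1)$, inverted on $|a-1|>\sqrt{p/n}$. For equal sample sizes the estimator of [19] is
$$\hat\alpha^{(1)}=\frac1m\sum_\ell\varphi^{-1}\big(\lambda_1^{(\ell)}\big).$$

A second estimator comes from the following fact, proved in the Appendix. Given the local spectrum, $\langle\hat v_\ell,v\rangle^2$ fluctuates at scale $p^{-1/2}$ around $1-G_\ell/\beta$, where
$$G_\ell=\frac1n\sum_{j\ge2}\frac1{\lambda_1^{(\ell)}-\lambda_j^{(\ell)}} .$$
The server does not know $v$, but it can compare eigenvectors from different machines. The first-order limit of such inner products is known; see, for example, [21].

Suppose machine $\ell$ supplies a unit vector $w_\ell$ and the number $q_\ell=\langle w_\ell,\hat v_\ell\rangle^2$. With $\bar G$ the average of the $G_\ell$, define
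$$\hat\rho=\binom m2^{-1}\sum_{\ell<\ell'}\frac{|\langle w_\ell,w_{\ell'}\rangle|}{\sqrt{q_\ell q_{\ell'}}},\qquad \hat\alpha^{(2)}=\Big(1-\frac{\bar G}{1-\hat\rho}\Big)^{-1}.\tag{1}$$
Estimators are set to an arbitrary constant where they are undefined.

**Algorithm 1.**

1. Each machine sends $\lambda_1^{(\ell)}$, $G_\ell$ and $\hat v_\ell$, each to accuracy $1/p$. This takes $O(p\log p)$ bits.
2. The server computes $\hat\alpha^{(1)}$, and computes $\hat\alpha^{(2)}$ with $w_\ell=\hat v_\ell$.
3. It sets $\hat\kappa=(p/n)/(\hat\alpha^{(1)}-1)^2$ and $\hat\omega=\hat\kappa(m-1)/(m-\hat\kappa)$.
4. It returns $\tilde\alpha=(\hat\alpha^{(1)}+\hat\omega\,\hat\alpha^{(2)})/(1+\hat\omega)$.

**Theorem 1** (Asymptotic normality). *Under Assumptions 1 and 2, let $m\ge2$ be fixed and $\alpha\to\alpha_0$. Then $\sqrt N(\tilde\alpha-\alpha)\Rightarrow\mathcal N(0,2\alpha_0^2/\mathcal E_m)$, where*
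$$\mathcal E_m=(1-\kappa)\Big(1+\kappa\,\frac{m-1}{m-\kappa}\Big).\tag{2}$$

The algorithm uses only the sign of $\theta$, and not the value of $\alpha_0$.

## 4. Statistical error analysis

For $b\in[0,\infty]$, let $\Delta=\Delta(b)\in[0,\infty]$ solve
$$\frac12\int\log\Big(1+\frac{\Delta}{|\phi-\lambda|}\Big)\,dF_y(\lambda)=b .\tag{3}$$
Define
$$\mathcal E(b)=(1-\kappa)\big(1+\kappa\,\eta(b)\big),\qquad \eta(b)=\frac{\Delta}{\Delta+2|\theta|(1-\kappa)^2}.\tag{4}$$
This function is continuous and strictly increasing, with $\mathcal E(0)=1-\kappa$ and $\mathcal E(\infty)=1-\kappa^2$.

The first result bounds what one message can convey, even to a server that knows $v$.

**Theorem 2** (Information in one message). *Under Assumptions 1–3, let $\alpha\to\alpha_0$. For any sequence of $B$-bit encoders, let $\mathcal I(\alpha,v)$ be the Fisher information about $\alpha$ in one message, given the seed and with $v$ known. For $v$ uniform on the sphere,*
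$$\limsup_p\ \frac{2\alpha^2}{n}\,\mathbb E_v\,\mathcal I(\alpha,v)\le\mathcal E(b).$$

**Theorem 3** (Optimal efficiency). *Suppose Assumptions 1–3 hold.*

1. *If $m\to\infty$, at any speed, the optimal efficiency is $\mathcal E(b)$.*
2. *If $m$ is fixed, the optimal efficiency is $1-\kappa$ when $b=0$ and $\mathcal E_m$ when $b=\infty$. For every $b$, $\lim_H\liminf_pR_p(H)\ge2\alpha_0^2/\mathcal E(b)$.*

**Remark 1.** For fixed $m$ the full-sample estimator has efficiency $1-\kappa/m$, and
$$1-\frac\kappa m-\mathcal E_m=\frac{\kappa^2(m-1)^2}{m(m-\kappa)} .$$
So for every $m\ge2$, fixed or diverging, full-sample efficiency in one round requires $\liminf B/p^2>0$. This is within a logarithm of the cost of sending $S_\ell$.

**Remark 2.** Fisher information adds over machines, so Theorem 2 also covers a fixed number of machines with unequal sample sizes $n_\ell$, each satisfying Assumptions 1 and 2. For $B=o(p)$ the total information is at most $(1+o(1))\sum_\ell n_\ell(1-\kappa_\ell)/(2\alpha_0^2)$. This is the reciprocal of the asymptotic variance of the weighted estimator of [19] for Gaussian data.

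**Example 1.** The curve has an elementary parametrization. For $t/\theta\ge1$, integrating (5) below gives
$$\Delta=|t-\theta|\Big(1-\frac y{t\theta}\Big),\qquad 2b=\frac1y\log\frac t\theta+\frac1t-\frac1\theta-\frac{1-y}y\log\frac{t+y}{\theta+y}.$$
For $y=1/2$ and $\alpha_0=2$, the formulas give the following values.

| Bits per coordinate, $B/p$ | 0 | 0.27 | 0.67 | 1.27 | $\infty$, with $B=o(p^2)$ |
|---|---|---|---|---|---|
| $\mathcal E$ | 0.500 | 0.650 | 0.710 | 0.736 | 0.750 |

## 5. Discussion

The loss from splitting the sample has two parts. As $m\to\infty$, a part $\kappa(1-\kappa)$ is recovered by describing one eigenvector per machine, and (4) gives its exact price. The remaining part $\kappa^2$ cannot be recovered in one round with subquadratic communication.

The theorems concern Gaussian data, one spike and a known noise level. The lower bounds persist in any larger model. The code attaining $\mathcal E(b)$ for $0<b<\infty$ is tuned to $\alpha_0$, as the local minimax formulation permits, and it searches an exponentially large codebook. Algorithm 1 has neither drawback. We do not determine the optimal efficiency for $B\asymp p^2$, for fixed $m\ge2$ with $0<b<\infty$, or for interactive protocols.

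## Appendix

### A.1. Conditioning on the spectrum

Let $\nu$ be the image of $F_y$ under $\lambda\mapsto y\alpha_0/\{\theta(\phi-\lambda)\}$. It has compact support in $(0,\infty)$. Let $\mu_1,\mu_2$ be its first two moments, and let $\epsilon_0=\frac12\min\operatorname{supp}\nu$. The Stieltjes transform of $F_y$ satisfies
$$\int\frac{dF_y(\lambda)}{1+y+t+y/t-\lambda}=\frac1{t+y},\qquad |t|>\sqrt y.\tag{5}$$
Evaluating (5) and its derivative at $t=\theta$ gives
$$\mu_1=\frac{y\alpha_0}{\theta(\theta+y)},\qquad \mu_2=\frac{\mu_1^2}{1-\kappa},\qquad \rho:=1-\mu_1=\frac{\theta(1-\kappa)}{\theta+y}\in(0,1).$$
Put $V=\mu_2/(2\rho)$ and $d(b)=\mu_1^2|\theta+y|/\Delta(b)$. Then (3) and (4) become
$$\int\log\Big(1+\frac{\mu_1\gamma}{d(b)}\Big)d\nu(\gamma)=2b,\qquad \eta(b)=\frac V{V+d(b)} .\tag{6}$$

Call a deterministic sequence of values of $\alpha$ and spectra *regular* if $\alpha\to\alpha_0$ and the conclusions of Lemma 1 hold. Along such a sequence, put
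$$\gamma_j=\frac p{n\beta(\lambda_1-\lambda_j)}\quad(j\ge2),\qquad \Gamma_0=\operatorname{diag}(0,\gamma_2,\dots,\gamma_p),\qquad \rho_p=1-\frac{\operatorname{tr}\Gamma_0}p .$$
The empirical law of the $\gamma_j$ tends to $\nu$. Inverses involving $\Gamma_0$ are taken on $e_1^\perp$.

Take $v$ uniform on the sphere and write $S=Q\operatorname{diag}(\lambda)Q^\top$. Orient the first column $\hat v$ of $Q$ so that $\langle\hat v,v\rangle\ge0$, and give the other columns independent random signs. Let $u=Q^\top v$ and $z=\sqrt p\,(0,u_2,\dots,u_p)^\top$, so that
$$v=\sqrt{1-|z|^2/p}\ \hat v+Qz/\sqrt p .\tag{7}$$

**Lemma 2.** *Given the spectrum, $Q$ is Haar distributed and independent of $z$. Along a regular sequence, the density of $z$ with respect to $\mathcal N(0,\Gamma_0)$ tends to $1$ in $L^{3/2}$.*

*Proof.* The likelihood is a function of the spectrum times $\exp(n\beta v^\top Sv/2)$. So $Q$ is Haar and independent of $u$, whose density on the hemisphere is proportional to $\exp(-\sum_{j\ge2}z_j^2/2\gamma_j)$. The density in question is therefore proportional to $f=(1-|z|^2/p)^{-1/2}\mathbf 1\{|z|^2<p\}$.

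Under the Gaussian law, $f\to\rho^{-1/2}$ in probability, and $f$ is bounded outside an event of exponentially small probability. Since $|z|^2$ has a bounded density, $\mathbb Ef^{7/4}=O(p)$. Hölder's inequality finishes the proof. ∎

For variables whose moments are all bounded, the two laws of $z$ thus give the same expectations up to $o(1)$. By clipping predictors and testing against bounded functions, statements about prediction errors and asymptotically vanishing conditional means also pass from one law to the other. We use the Gaussian law for such statements, and define $v$ arbitrarily when $|z|^2>p$.

Set
$$\chi=\frac{z^\top\Gamma_0^{-1}z-(p-1)}{\sqrt{2p}},\qquad U=\frac{|z|^2-\operatorname{tr}\Gamma_0}{\sqrt{2\operatorname{tr}\Gamma_0^2}} .$$
The score for $\alpha$ is $\sqrt{n/2}\,\xi/\alpha$, where $\xi=\sqrt{n/2}\,(v^\top Sv/\alpha-1)$ is a standardized $\chi^2_n$ variable. Since $v^\top Sv=\lambda_1-z^\top\Gamma_0^{-1}z/(n\beta)$,
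$$\xi=\frac{\sqrt{n/2}}\alpha\Big(\lambda_1-\alpha-\frac{p-1}{n\beta}\Big)-\frac{\sqrt{p/n}}{\alpha-1}\,\chi .\tag{8}$$
The squared coefficient of $\chi$ tends to $\kappa$. The problem is therefore to find how well $\chi$ can be predicted.

### A.2. Subquadratic messages

**Lemma 3** (see [5]). *Let $\pi$ be a law on the orthogonal group $\mathbb O(k)$, and let $\mathsf h$ be Haar measure. For a subspace $F$ of dimension less than $k$, let $\pi_F$ and $\mathsf h_F$ be the corresponding laws of the restriction $Q|_F$. For a random such subspace, with projection $P_F$,*
$$\mathbb E\,\mathrm{KL}(\pi_F\|\mathsf h_F)\le2\,\|\mathbb EP_F\|_{\rm op}\,\mathrm{KL}(\pi\|\mathsf h).$$

*Proof.* By convexity it suffices to treat $SO(k)$. Let $f$ be the density of $\pi$ after running the heat flow. The marginal density $f^F$ is the average of $f$ over right multiplication by rotations fixing $F$ pointwise, and this averaging commutes with the flow.

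Identify gradients with antisymmetric matrices $D$, and put $\Pi_FD=D-P_{F^\perp}DP_{F^\perp}$. Jensen's inequality gives $\int|\nabla f^F|^2/f^F\le\int|\Pi_F\nabla f|^2/f$. Also $|\Pi_FD|^2\le2\operatorname{tr}(D^\top DP_F)$. Average over $F$ and integrate over time. Relative entropy is the time integral of Fisher information, so the claim follows. ∎

In the rest of A.2 and in A.3, fix a regular sequence and sets $A=A_p\subset\mathbb O(p)$ of Haar measure $|A|=e^{-o(p^2)}$. These sets will be the cells on which a message is constant. Since the sequence of sets is arbitrary, the conclusions hold uniformly over sets satisfying common bounds.

Under $\mathbb P_0$, the matrix $Q$ is Haar and independent of all Gaussian vectors introduced. Let $\mathbb P=\mathbb P_0(\cdot\mid Q\in A)$, with expectation $\mathbb E$. Write $K(X\mid Y)$ for the conditional relative entropy of $\mathbb P$ with respect to $\mathbb P_0$.

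A *frame* $Z=(Z_1,\dots,Z_r)$ is a fixed number of independent centered Gaussian vectors with diagonal covariances $\Gamma_i$. The diagonal entries are bounded above and, except possibly the first, bounded away from zero. Put $\mathcal F=\sigma(\hat v,Z,QZ)$.

**Lemma 4.** *For any frame the following hold.*

*(a) $K(Z,QZ\mid\hat v)=o(p)$.*

*(b) Let a subspace $F$ of bounded dimension and a unit vector $t\perp F$ be determined by $Z$. Let $g$ be measurable for $\mathcal G=\sigma(Z,Q|_F)$. Then*
$$\big(\mathbb E\langle g,Qt\rangle\big)^2\le\frac{2K(Qt\mid\mathcal G)+O(\log p)}p\ \mathbb E|g|^2 .$$

*(c) Let $L$ be diagonal with bounded entries, and let $\bar L=\operatorname{tr}(L\Gamma_i)/\operatorname{tr}\Gamma_i$. Then $\mathbb E[Q(L-\bar L)Z_i\mid\mathcal F]=o(\sqrt p)$ in $L^2$.*

*Proof.* (a) Let $F'$ be the span of the projections of the $Z_i$ onto $e_1^\perp$. By sign symmetry, $\mathbb EP_{F'}$ is diagonal. Its entries are $O(1/p)$, because the Gram matrix of these vectors exceeds a constant times $p$ outside an event of exponentially small probability. Apply Lemma 3 to $Q|_{e_1^\perp}$ given $\hat v$, and use $K(Q\mid\hat v)\le-\log|A|=o(p^2)$.

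(b) Under $\mathbb P_0$, given $\mathcal G$, the vector $Qt$ is uniform on a sphere of dimension $p-O(1)$. The density of one coordinate gives $\mathbb E_0[\exp(p\langle g/|g|,Qt\rangle^2/2)\mid\mathcal G]=O(\sqrt p)$. The variational formula for relative entropy and the Cauchy–Schwarz inequality give the bound.

(c) Passing to subsequences, we may assume that $p^{-1}\mathbb E|(L-\bar L)Z_i|^2$ is bounded below, since the claim is trivial if it tends to zero. By the choice of $\bar L$, the projection of $(L-\bar L)Z_i$ onto $F=\operatorname{span}(e_1,Z)$ is $o(\sqrt p)$ in $L^2$. Let $t$ be the direction of the remainder. The proof of (a) applies with this extra vector and gives $K(Qt\mid\mathcal F)=o(p)$. Now use (b) with $g=\mathbb E[Qt\mid\mathcal F]$. ∎

**Lemma 5.** *Let $z\sim\mathcal N(0,\Gamma_0)$ and $\omega=Qz/|z|$.*

*(a) $\mathbb E[\chi\mid\hat v,Qz]=\sqrt{1-\kappa}\,U+o(1)$ in $L^2$.*

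*(b) The law of $(\hat v,\omega,U)$ is within $o(1)$ in total variation of $\operatorname{Law}(\hat v,\omega)\otimes\mathcal N(0,1)$.*

*Proof.* (a) Put $D=\Gamma_0-\Gamma_0^2\operatorname{tr}\Gamma_0/\operatorname{tr}\Gamma_0^2$, which has trace zero. Then
$$z^\top\Gamma_0^{-1}D\Gamma_0^{-1}z-\operatorname{tr}(\Gamma_0^{-1}D)=\sqrt{2p}\,(\chi-c_pU),\qquad c_p=\frac{\operatorname{tr}\Gamma_0}{\sqrt{p\operatorname{tr}\Gamma_0^2}}\to\sqrt{1-\kappa}.$$
Let $|\psi(\hat v,x)|\le1$. Let $\tilde\psi$ be its convolution in $x$ with $\mathcal N(0,\epsilon_0I)$ on $\hat v^\perp$, so that $|\nabla\tilde\psi|\le\epsilon_0^{-1/2}$. Take $z'\sim\mathcal N(0,\Gamma_0-\epsilon_0I)$ on $e_1^\perp$. Gaussian integration by parts gives
$$\sqrt{2p}\ \mathbb E\big[\psi(\hat v,Qz)(\chi-c_pU)\big]=\mathbb E\operatorname{tr}\big(QDQ^\top\nabla^2\tilde\psi(\hat v,Qz')\big)=\mathbb E\big\langle\nabla\tilde\psi(\hat v,Qz'),\,QD(\Gamma_0-\epsilon_0I)^{-1}z'\big\rangle .$$
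This is $o(\sqrt p)$ by Lemma 4(c), in which $\bar L=0$. We obtain convergence in $L^1$, and bounded fourth moments upgrade it to $L^2$.

(b) Let $0\le\Psi(\hat v,\omega,U)\le1$. For each $(\hat v,\omega)$, let $f$ solve Stein's equation
$$f'(x)-xf(x)=\Psi(x)-\textstyle\int\Psi\,d\mathcal N(0,1),$$
with $|f|,|f'|\le2$ (see [6]). Integration by parts along rays, on which $\omega$ is constant, gives
$$\mathbb E[f(U)\chi]=\frac{\mathbb E[f'(U)|z|^2]}{\sqrt{p\operatorname{tr}\Gamma_0^2}}=\sqrt{1-\kappa}\ \mathbb Ef'(U)+o(1).$$
By (a), the left side is $\sqrt{1-\kappa}\,\mathbb E[Uf(U)]+o(1)$. Hence $\mathbb E[f'(U)-Uf(U)]\to0$ uniformly in $\Psi$. ∎

### A.3. Messages of linear length

**Proposition 1.** *Fix $0\le l<b<\infty$ and $\epsilon>0$. Suppose that $|A|\ge e^{-bp}$ and that, $\mathbb P$-almost surely,*
$$e^{-(l+\epsilon)p}\le\mathbb P_0(Q\in A\mid\hat v)\le e^{-lp}.$$
*Let $v$ be given by (7), with Gaussian $z$. For every uniformly bounded sequence of functions $\psi$,*
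$$\big(\mathbb E[\psi(v)U]\big)^2\le\eta(b+\epsilon)\,\mathbb E\psi(v)^2+o(1).$$

Informally, the message spends $b-l$ nats per coordinate on $\hat v$ and $l$ on the bulk eigenvectors. Steps 3 and 4 below quantify what each part can buy.

*Proof.* **Step 1: a Gaussian model for $v$.** Put $\gamma_1=\mu_2(1+\rho)/(2\rho\mu_1)$. Then
$$\gamma_1\ge\mu_1,\qquad \mu_1^2\gamma_1+\rho\mu_2/2=V.\tag{9}$$
Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$, and let $W\sim\mathcal N(0,\gamma_1)$ be independent of everything else. Set $\tilde z=z+We_1$ and $x=\sqrt{\rho_pp}\,\hat v+Q\tilde z$. Define
$$T=\sqrt p\,\big(\langle v,\hat v\rangle-\sqrt{\rho_p}\big),\qquad T'=\sqrt p\,\big(\langle x/|x|,\hat v\rangle-\sqrt{\rho_p}\big).$$
As functions of $(W,U)$, these converge in $C^1$ on compact sets to $-\sqrt V\,U$ and $\mu_1W-\sqrt{\rho\mu_2/2}\,U$.

By Lemma 5(b), both $T$ and $(W,T')$ are therefore asymptotically Gaussian and independent of $(\hat v,\omega)$, in total variation. By (9), $T$ and $T'$ have the same limit law. Moreover, $v$ is the same function of $(\hat v,\omega,T)$ as $x/|x|$ is of $(\hat v,\omega,T')$. Extending $\psi$ by $\psi(x)=\psi(x/|x|)$, and regressing $W$ on $T'$, we get
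$$\mathbb E\psi(x)^2=\mathbb E\psi(v)^2+o(1),\qquad c:=\frac{\mathbb E[\psi(x)W]}{\gamma_1}=-\frac{\mu_1}{\sqrt V}\,\mathbb E[\psi(v)U]+o(1).$$
Passing to a subsequence, we may assume that $c$ has a nonzero limit, and rescale $\psi$ so that $c=\mu_1$. By (6), it remains to prove
$$\liminf\mathbb E\psi(x)^2\ge V+d(b+\epsilon).\tag{10}$$

**Step 2: the martingale.** Fix $k$ and write $\tilde z=k^{-1/2}\sum_{j\le k}Z_j$, with independent $Z_j\sim\mathcal N(0,\Gamma)$. Put
$$s_i=i/k,\qquad Y_i=\frac{Q(Z_1+\dots+Z_i)}{\sqrt{kp}},\qquad X_i=\sqrt{\rho_p}\,\hat v+Y_i,\qquad \tilde\Gamma=Q\Gamma Q^\top .$$
For $0\le i<k$, let $a_i$ be the gradient at $\sqrt pX_i$ of the function $x'\mapsto\mathbb E[\psi(x'+\sqrt p(Y_k-Y_i))\mid Q]$. Then $|a_i|=O(\sqrt k)$, and $(a_i)$ is a martingale for the filtration $\sigma(Q,Z_1,\dots,Z_i)$.

The variables $\langle a_i,QZ_{i+1}\rangle$ are orthogonal. Each has second moment $\mathbb E\langle a_i,\tilde\Gamma a_i\rangle$, and its covariance with $\psi(x)$ is $k^{-1/2}$ times that quantity. Bessel's inequality gives
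$$\mathbb E\psi(x)^2\ge\frac1k\sum_{i=0}^{k-1}\mathbb E\langle a_i,\tilde\Gamma a_i\rangle .\tag{11}$$

Differentiating the identity $\mathbb E\psi(tx)=\mathbb E\psi(x)$ at $t=1$ yields
$$\mathbb E\big[\psi(x)(\tilde z^\top\Gamma^{-1}\tilde z-p)\big]=-\sqrt{\rho_pp}\,\mu_1 .$$
Gaussian integration by parts now gives $\mathbb E\langle a_i,\hat v\rangle=\mu_1$ and $\mathbb E\langle a_i,Y_i\rangle=-s_i\sqrt{\rho_p}\,\mu_1$. Define the martingale $g_i$ by
$$a_i=\mu_1\hat v-\sqrt\rho\,Y_i+g_i .\tag{12}$$
Since $\mathbb E|Y_i|^2\to s_i\mu_1$, these identities and the martingale property show that
$$\mathbb E\langle g_i,\hat v\rangle\to0,\qquad\mathbb E\langle g_i,Y_j\rangle\to0\quad\text{for all }j.\tag{13}$$
Along a further subsequence, $\mathbb E|g_i|^2\to\delta_i$, and $\delta_i$ is nondecreasing in $i$.

To use Lemma 4, we need $a_i$ to depend on $Q$ only through finitely many vectors. Add independent vectors $Z'_1,\dots,Z'_r\sim\mathcal N(0,\Gamma-\epsilon_0I)$ to the frame. Let $\psi_i=\psi*\mathcal N(0,(1-s_i)\epsilon_0I)$ and
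$$\hat a_i=\frac1r\sum_{j\le r}\nabla\psi_i\big(\sqrt pX_i+\sqrt{1-s_i}\,QZ_j'\big).$$
This is a bounded function of $(X_i,QZ')$. It is an average of conditionally independent unbiased estimates of $a_i$, so $\mathbb E|\hat a_i-a_i|^2=O(k/r)$.

In Steps 3 and 4, every argument that needs measurability is applied to $\hat a_i$ and the corresponding version of $g_i$. This changes the inner products involved by $O_k(r^{-1/2})$. We let $p\to\infty$ and then $r\to\infty$, and omit these errors from the notation.

**Step 3: the $\delta_i$ cannot be small.** Let $\mathcal G_i=\sigma(Z,Z',QZ',X_i,\dots,X_k)$. Let $Qt_i$ be the direction of the component of $X_{i-1}$ orthogonal to $QZ',X_i,\dots,X_k$. The vector $t_i$ is determined by the frame. By hypothesis,
$$K(\hat v)=\mathbb E\log\frac{\mathbb P_0(Q\in A\mid\hat v)}{|A|}\le(b-l)p .$$
The chain rule and Lemma 4(a) give
$$\sum_{i=1}^{k-1}K(Qt_i\mid\mathcal G_i)\le(b-l)p+o(p).\tag{14}$$

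Put $\tau(s)=\rho+s\mu_1$ and $\tau_i=\tau(s_i)$. Then $\langle X_i,X_j\rangle\to\tau_{\min(i,j)}$. So the component defining $t_i$ is asymptotically $X_{i-1}-(\tau_{i-1}/\tau_i)X_i$, with squared norm $\mu_1\tau_{i-1}/(k\tau_i)$. Test it against the $\mathcal G_i$-measurable vector
$$a_i+\sqrt\rho\,(1-1/\tau_i)X_i=\hat v-(\sqrt\rho/\tau_i)X_i+g_i+o(1).$$
By (13), this vector has mean squared norm tending to $s_i\mu_1/\tau_i+\delta_i$. Its mean inner product with the component tends to $\sqrt\rho\,\mu_1/(k\tau_i)$. Lemma 4(b), (14) and $\tau_{i-1}\le\tau_i$ give
$$2(b-l)\ge\frac1k\sum_{i=1}^{k-1}\Phi(s_i,\delta_i),\qquad \Phi(s,\delta)=\frac{\rho\mu_1}{\tau(s)\{s\mu_1+\delta\tau(s)\}} .$$

Let $\bar\delta$ be the average of $\delta_1,\dots,\delta_{k-1}$. The function $\Phi$ is convex in $\delta$, and
$$\partial_\delta\Phi(s,\bar\delta)=-\frac{\rho\mu_1}{\{s\mu_1+\bar\delta\tau(s)\}^2}$$
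increases with $s$. Since $\delta_i$ is nondecreasing, the tangent-line inequality and Chebyshev's sum inequality give $\sum_i\Phi(s_i,\delta_i)\ge\sum_i\Phi(s_i,\bar\delta)$.

The substitution $w=s\mu_1/\tau(s)$ shows that $\int_0^1\Phi(s,\delta)\,ds=\log(1+\mu_1/\delta)$. Therefore
$$\liminf_{k\to\infty}\bar\delta\ge\delta_*,\qquad\text{where }\ \log(1+\mu_1/\delta_*)=2(b-l).\tag{15}$$

**Step 4: the $g_i$ cannot lie in directions of very low variance.** Fix $0<d<d(b+\epsilon)$ and put $\gamma_*=d/\delta_*$. By (6),
$$\Lambda:=\frac12\int\log\frac{1+\mu_1\gamma/d}{1+\mu_1/\delta_*}\,d\nu(\gamma)>l+\epsilon .$$
In particular, Jensen's inequality gives $\gamma_*<\mu_1$. We claim that
$$\liminf\mathbb E\langle g_i,\tilde\Gamma g_i\rangle\ge\gamma_*\delta_i .\tag{16}$$

Let $F=\operatorname{span}(e_1,Z,Z')$, and split $g_i=g^\parallel+g^\perp$ with $g^\parallel\in QF$ and $g^\perp\perp QF$. The compression of $\Gamma$ to $F$ is asymptotically diagonal, with entries
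$$\gamma_1,\qquad \frac{\mu_2}{\mu_1},\qquad \frac{\mu_2-\epsilon_0\mu_1}{\mu_1-\epsilon_0}.$$
All of these are at least $\mu_1$, which handles $g^\parallel$. The cross term has expectation $o(1)$, by Lemma 4(c) with $L=\Gamma$ and because $\tilde\Gamma\hat v=\gamma_1\hat v$.

Under $\mathbb P_0$, given $\mathcal F$, the direction of $Q^\top g^\perp$ is uniform in $F^\perp$. Let $\gamma_j'$ be the eigenvalues of the compression of $\Gamma$ to $F^\perp$, which interlace those of $\Gamma$. Represent the direction as a normalized Gaussian vector and apply Chernoff's bound with $\zeta=(\gamma_*+d/\mu_1)^{-1}$. When $g^\perp\ne0$, this gives
$$\mathbb P_0\big(\langle g^\perp,\tilde\Gamma g^\perp\rangle<\gamma_*|g^\perp|^2\ \big|\ \mathcal F\big)\le\prod_j\{1+\zeta(\gamma_j'-\gamma_*)\}^{-1/2}=e^{-\Lambda p+o(p)} .$$
Given $\hat v$, passing from $\mathbb P_0$ to $\mathbb P$ multiplies probabilities by at most $e^{(l+\epsilon)p}$. So the event has $\mathbb P$-probability $o(1)$, and (16) follows.

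**Step 5: conclusion.** By Lemma 4(c) and (13), both $\mathbb E\langle g_i,\tilde\Gamma\hat v\rangle$ and $\mathbb E\langle g_i,\tilde\Gamma Y_i\rangle$ tend to zero. Hence (12) and (16) give
$$\liminf\mathbb E\langle a_i,\tilde\Gamma a_i\rangle\ge\mu_1^2\gamma_1+\rho\mu_2s_i+\gamma_*\delta_i .$$
Insert this in (11) and let $k\to\infty$. By (9) and (15), the resulting lower bound is $V+\gamma_*\delta_*=V+d$. Letting $d\uparrow d(b+\epsilon)$ proves (10). ∎

### A.4. Proof of Theorem 2

The matrix $S$ is sufficient, so the data can be simulated from $S$ and additional randomness. Include that randomness in the seed and condition on the seed. The message $M$ is then a function of $S$.

Revealing the spectrum can only increase the information. By (8),
$$\frac{2\alpha^2}n\,\mathbb E_v\mathcal I\le1-(\kappa+o(1))\,\mathbb E\operatorname{Var}(\chi\mid M,v,\lambda).$$
By Lemma 1, Lemma 2 and Fatou's lemma, it suffices to show the following along a regular sequence, with Gaussian $z$:
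$$\limsup\mathbb E\big(\mathbb E[\chi\mid M,v]\big)^2\le(1-\kappa)\,\eta(b).\tag{17}$$
Here $M$ is a function of $Q$.

Suppose $b=\infty$. The cells $\{M=j\}$ of measure less than $2^{-B}/p$ have total probability at most $1/p$. On the other cells Lemma 5(a) applies. It gives (17), because $v$ is a function of $(\hat v,Qz)$.

Suppose $b<\infty$, and fix $\epsilon>0$. Split each cell $\{M=j\}$ according to the integer
$$J=\big\lfloor-\log\mathbb P_0(M=j\mid\hat v)/(\epsilon p)\big\rfloor .$$
The event $J\epsilon>b+\epsilon$ has probability at most $2^Be^{-(b+\epsilon)p}\to0$. There are $O(2^B)$ remaining cells, so those of measure less than $e^{-(b+\epsilon)p}$ also have vanishing total probability. Every other cell satisfies the hypotheses of Proposition 1, with $b+2\epsilon$ in place of $b$ and with $l=J\epsilon$.

On such a cell, let $\psi$ be $\mathbb E[\chi\mid v]$ clipped to $[-C,C]$. By Lemma 5(a) and Proposition 1,
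$$\mathbb E\psi^2\le\mathbb E[\psi\chi]=\sqrt{1-\kappa}\,\mathbb E[\psi U]+o(1)\le\big\{(1-\kappa)\,\eta(b+3\epsilon)\,\mathbb E\psi^2\big\}^{1/2}+o(1).$$
The fourth moment of $\chi$ is bounded and is the same on every cell. We may therefore let $C\to\infty$ and neglect the discarded cells. Letting $\epsilon\to0$ proves (17). ∎

### A.5. Lower bounds in Theorem 3

Take $v$ uniform, and put the cosine-squared prior on $|\alpha-\alpha_0|\le H/\sqrt N$. This prior has Fisher information $\pi^2N/H^2$. Let $\mathcal J(\alpha)$ be the Fisher information of all the messages given the seed, with $v$ integrated out. The van Trees inequality (see [9, Lemma 3]) bounds the normalized risk below by
$$\Big(\sup_\alpha\mathcal J(\alpha)/N+\pi^2/H^2\Big)^{-1}.$$
Revealing $v$ increases $\mathcal J$ and makes the messages independent. Theorem 2 therefore gives the lower bound $2\alpha_0^2/\mathcal E(b)$ for every sequence $m$.

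It remains to treat fixed $m$ and $b=\infty$. Reveal the spectra and condition on regular sequences. By (8) and Fatou's lemma, it suffices to prove
$$\limsup\ \mathbb E\Big(\mathbb E\Big[\sum_\ell\chi_\ell\ \Big|\ M_1,\dots,M_m\Big]\Big)^2\le\frac{m(m-1)(1-\kappa)}{m-\kappa}.\tag{18}$$

Write $\hat v_\ell=u_\ell v+\sqrt{1-u_\ell^2}\,\omega_\ell$, where now $u_\ell=\langle\hat v_\ell,v\rangle$. Given $v$, the $\omega_\ell$ are independent uniform unit vectors in $v^\perp$, independent of the $u_\ell$.

The posterior density of $v$ is proportional to $\exp(n\beta\sum_\ell v^\top S_\ell v/2)$. Integrate by parts on the sphere along the vector field $\sum_\ell\langle\hat v_\ell,v\rangle(\hat v_\ell-\langle\hat v_\ell,v\rangle v)$, which does not depend on the signs of the $\hat v_\ell$. This shows that
$$\Xi=\sum_\ell(1-pu_\ell^2)+n\beta\sum_{\ell,\ell'}u_\ell\,\langle S_{\ell'}v,\hat v_\ell-u_\ell v\rangle$$
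has mean zero given all the data.

The first sum and the terms with $\ell=\ell'$ add up to $\sum_\ell(1-u_\ell^2+\sqrt{2p}\,u_\ell^2\chi_\ell)$. For the other terms, let $\mathcal H$ be generated by $v$ and all the pairs $(M_\ell,\hat v_\ell)$. For each machine,
$$n\beta Sv=n\beta\lambda_1v-\sqrt p\,Q\Gamma_0^{-1}z .$$
Apply Lemma 4(c) on the message cells, as in the case $b=\infty$ above. The conditional mean of $Q\Gamma_0^{-1}z$ is $Qz/\mu_1+o(\sqrt p)$. Since $Qz=\sqrt p\,(v-\langle\hat v,v\rangle\hat v)$, we get
$$\mathbb E[n\beta P_{v^\perp}S_{\ell'}v\mid\mathcal H]=p\sqrt{\rho/\mu_1}\ \omega_{\ell'}+o(p)\quad\text{in }L^2 .$$
Given $v$, the error term is independent of $\omega_\ell$ for $\ell\ne\ell'$. Its inner product with $\omega_\ell$ is therefore $o(\sqrt p)$. Together with Lemma 5(a), this gives, in $L^2$,
$$\frac{\mathbb E[\Xi\mid\mathcal H]}{\rho\sqrt{2p}}=\sqrt{1-\kappa}\sum_\ell U_\ell+\sqrt{2p}\sum_{\ell<\ell'}\langle\omega_\ell,\omega_{\ell'}\rangle+o(1).$$
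The two terms on the right are uncorrelated, with limiting second moments $m(1-\kappa)$ and $m(m-1)$.

Subtracting $t\,\Xi/(\rho\sqrt{2p})$ from $\sum_\ell\chi_\ell$ does not change the conditional mean in (18). Conditioning on $\mathcal H$ instead of the messages can only increase its second moment. So the left side of (18) is at most
$$(1-t)^2m(1-\kappa)+t^2m(m-1).$$
Taking $t=(1-\kappa)/(m-\kappa)$ proves (18). ∎

### A.6. Proof of Theorem 1 and upper bounds in Theorem 3

**Lemma 6.** *Let $m\ge2$ be fixed and $\alpha\to\alpha_0$. Suppose each machine produces $w_\ell$ by the same orthogonally equivariant randomized rule, using independent randomness. Suppose that, in probability,*
$$q_\ell\to q>0,\qquad w_\ell^\top Q_\ell\Gamma_{0,\ell}Q_\ell^\top w_\ell\to qd .\tag{19}$$
*Then $\sqrt N(\hat\alpha^{(1)}-\alpha)$ and $\sqrt N(\hat\alpha^{(2)}-\alpha)$ converge jointly to independent centered normal variables with variances*
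$$\frac{2\alpha_0^2}{1-\kappa}\quad\text{and}\quad\frac{2\alpha_0^2}{\kappa(1-\kappa)\eta_m},\qquad\text{where}\quad\frac1{\eta_m}=1+\frac dV+\frac{(1-q\rho)^2}{q^2\mu_2(m-1)} .$$
*The limit for $\hat\alpha^{(1)}$ also holds for $m=1$.*

*Proof.* By invariance we may take $v$ uniform. In (8), $\xi$ is asymptotically standard normal, and so is $\chi$ given the spectrum. Comparing characteristic functions shows that the first term on the right of (8) tends to $\mathcal N(0,1-\kappa)$. Since $\varphi'(\alpha)\to1-\kappa$, the delta method gives the limit of $\hat\alpha^{(1)}$.

Condition on the spectra, and put $t_\ell=|\langle w_\ell,v\rangle|/\sqrt{q_\ell}$. For one machine, $Q^\top w$ is independent of $z$. By (7), with probability tending to one,
$$t=\sqrt{1-|z|^2/p}\ \pm\ \frac{\langle Q^\top w,z\rangle}{\sqrt{p\,q_\ell}} .$$
One Gaussian coordinate contributes only $O_P(1)$ to $|z|^2$, so the two terms are asymptotically independent. By Lemma 2 and (19),
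$$\sqrt p\,\Big(t_\ell-\sqrt{1-G_\ell/\beta}\Big)\Rightarrow\mathcal N(0,V+d),$$
independently over machines.

The directions of the $w_\ell$ in $v^\perp$ are independent and uniform, and independent of these quantities. Each summand in (1) is therefore $t_\ell t_{\ell'}$ plus an asymptotically independent normal error of variance $(1-q\rho)^2/(q^2p)$.

The $G_\ell$ differ from one another by $O_P(p^{-1/2})$. This follows from the limit law of $\lambda_1$ and the Gaussian Poincaré inequality for smooth linear spectral statistics. Hence, given the spectra,
$$\sqrt{mp}\,\big(\hat\rho-1+\bar G/\beta\big)\Rightarrow\mathcal N\Big(0,\ 4\rho(V+d)+\frac{2(1-q\rho)^2}{q^2(m-1)}\Big)=\mathcal N(0,\,2\mu_2/\eta_m).$$
Now use $\bar G/\beta\to\mu_1$ and $d\log|\beta|/d\alpha\to1/(\alpha_0\theta)$. The delta method gives the stated variance. The conditional limit does not depend on the spectra, which proves independence. ∎

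The weighted average of $\hat\alpha^{(1)}$ and $\hat\alpha^{(2)}$ with weights proportional to $1$ and $\kappa\eta_m$ thus has efficiency $(1-\kappa)(1+\kappa\eta_m)$. Sending the scalars $\lambda_1^{(\ell)},G_\ell,q_\ell$ to accuracy $1/p$ takes $O(\log p)$ bits and does not affect the limits.

*Proof of Theorem 1.* Take $q=1$ and $d=0$ in Lemma 6, so that $\eta_m=(m-1)/(m-\kappa)$. The weight $\hat\omega$ tends to $\kappa\eta_m$ in probability. ∎

*Upper bounds for fixed $m$.* Project the estimator onto the interval $|\alpha-\alpha_0|\le H/\sqrt N$. Its normalized error is then bounded, so $\limsup R_p(H)$ is at most the asymptotic variance. For $b=0$ or $m=1$, use $\hat\alpha^{(1)}$.

For $b=\infty$, use the *plain code* of rate $b'$. Each machine has a public list of $\lceil e^{b'p}\rceil$ independent uniform unit vectors, and sends the index of the one maximizing $|\langle w,\hat v\rangle|$. A spherical cap $\{\langle w,\hat v\rangle^2\ge t\}$ has measure $(1-t)^{p/2}e^{o(p)}$. So (19) holds with $q=1-e^{-2b'}$ and $d=\mu_1(1-q)/q$. Letting $b'\to\infty$ gives efficiency $\mathcal E_m$.

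*A code attaining the curve.* Fix $0<b'<b$, and put $d=d(b')$. Define
$$I=\int\frac{d\nu(\gamma)}{1+\mu_1\gamma/d},\qquad q=\frac{1-I}{1-\rho I},\qquad s(\gamma)=\frac{1-q\rho}{1+\mu_1\gamma/d}.$$
Direct substitution and (6) give
$$\int s\,d\nu=1-q,\qquad\int\gamma s\,d\nu=qd,\qquad r_0:=-\frac12\int\log s\,d\nu=b'-\frac12\log(1-q\rho).$$

Let $\mathcal W$ be the set of unit vectors satisfying both relations in (19) within a tolerance that tends to zero slowly. Here $\Gamma_0$ is computed with $\alpha_0$, so the machine knows $\mathcal W$.

Use the coordinates $\sqrt p\,(Q^\top w)_j$, $j\ge2$. The Gaussian law with variances $s(\gamma_j)$ gives $\mathcal W$ probability tending to one, and its typical density is $(2\pi e)^{-p/2}e^{r_0p+o(p)}$. The uniform law on the sphere has density at least $(2\pi e)^{-p/2}e^{-o(p)}$ in these coordinates. Hence $\mathcal W$ has uniform measure at least $e^{-r_0p-o(p)}$.

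Choose $\epsilon>0$ with $b'+3\epsilon<b$. Give each machine a public list of $\lceil e^{(r_0+\epsilon)p}\rceil$ independent uniform unit vectors. Attach to them independent uniform labels from a set of size $\lceil e^{(b'+3\epsilon)p}\rceil$. With probability tending to one, the list meets $\mathcal W$. The machine sends the label of the first such vector $w$.

To decode, let $m_0$ other machines use the plain code of rate $b'$, and put $q_0=1-e^{-2b'}$. Align the signs of their vectors with the first one, add them and normalize. The result $\tilde v$ satisfies
$$\langle\tilde v,v\rangle^2\to\rho_0=\frac{m_0q_0\rho}{1+(m_0-1)q_0\rho},$$
which is close to $1$ for large $m_0$. Among the vectors with the received label, the server selects the one with the largest squared inner product with $\tilde v$.

For the correct vector, this quantity tends to $q\rho\rho_0$. The expected number of other vectors with the same label for which it exceeds $t$ is at most
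$$e^{(r_0-b'-2\epsilon)p}(1-t)^{p/2}e^{o(p)}=e^{-2\epsilon p+o(p)}\Big(\frac{1-t}{1-q\rho}\Big)^{p/2}.$$
For large $m_0$, we can choose $t<q\rho\rho_0$ so that this tends to zero. Decoding then succeeds with probability tending to one.

Apply Lemma 6 to $m_1$ machines using this code. The block of $m'=m_0+m_1$ machines has efficiency
$$e'=\frac{m_1}{m'}(1-\kappa)(1+\kappa\eta_{m_1}).$$
This tends to $\mathcal E(b')$ as $m_1\to\infty$, and $b'$ may be taken arbitrarily close to $b$. For $b=0$, use instead a block of one machine with $\hat\alpha^{(1)}$, so that $e'=1-\kappa$.

*Upper bound for arbitrary $m\to\infty$.* Averaging many block estimates could expose their bias, so we remove it exactly. Divide the machines into $\lfloor m/m'\rfloor$ independent blocks. Write $\alpha=\alpha_0+h/\sqrt n$ with $|h|\le1$, which eventually covers the required interval.

For each block estimator $\tilde\alpha$, let $L$ be $\sqrt n(\tilde\alpha-\alpha_0)$ clipped to $[-C,C]$. By equivariance, the mean $f_p(h)=\mathbb E_hL$ does not depend on $v$, so it is a known function.

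By Lemma 6, $f_p$ converges uniformly to the mean $f(h)$ of a clipped $\mathcal N(h,\sigma^2)$ variable, where $\sigma^2=2\alpha_0^2/(m'e')$. Also $\operatorname{Var}_hL\le\sigma^2+o(1)$ uniformly in $h$. The second $h$-derivative of the block likelihood is bounded in $L^1$, so $f_p''$ is bounded. Hence $f_p'\to f'$ uniformly. Given $\epsilon'>0$, we therefore have $f_p'\ge1-\epsilon'$ for large $C$ and $p$.

Average $L$ over the blocks, project the average onto $f_p([-1,1])$, and apply $f_p^{-1}$. The resulting estimator $\hat h$, and $\hat\alpha=\alpha_0+\hat h/\sqrt n$, satisfy
$$N\,\mathbb E(\hat\alpha-\alpha)^2=m\,\mathbb E(\hat h-h)^2\le\frac{m\,(\sigma^2+o(1))}{\lfloor m/m'\rfloor(1-\epsilon')^2}\longrightarrow\frac{2\alpha_0^2}{e'(1-\epsilon')^2},$$
uniformly in $h$ and $v$. Letting $\epsilon'\to0$ and $e'\to\mathcal E(b)$ completes the proof of Theorem 3. ∎
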